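# A Short Analysis of Universal FIR MMSE Filtering

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the causal estimation of an arbitrary bounded signal observed in independent, bounded, zero mean noise of known variance. Moon and Weissman gave a filter whose mean-squared error (MSE) approaches that of the best finite-duration impulse response (FIR) filter of a given order, both in expectation and with high probability. We give a short proof of both guarantees, for the same filter and under the same assumptions. The proof rests on one inequality, valid for every noise realization, which bounds the regret by a logarithm, a martingale, and a constant for each time at which the sample correlation matrix has a small eigenvalue. It also improves the tail bound from $\exp(-\Theta(n^{1/3}))$ to $\exp(-\Theta(n))$, where $n$ is the signal length. A few more lines show that the expected regret against the best filter in hindsight is $O(\log n/n)$, a rate that Moon and Weissman left open.**

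***Index Terms*—Concentration inequalities, FIR MMSE filtering, follow the leader, individual sequences, logarithmic regret, universal filtering.**

## I. Introduction

Recovering a signal causally from noisy samples is among the oldest tasks of signal processing, and FIR filters are a standard tool for it. The classical design of such a filter starts from the second-order statistics of the signal. When these are unknown, or the signal is not random at all, one can instead ask for a *universal* filter, which does nearly as well on every signal as the FIR filter tuned to that signal.

Moon and Weissman [1] constructed such a filter by joining the unbiased loss estimates of finite-alphabet filtering [2] with on-line ridge regression [3]. Their main theorem has two parts. The expected MSE exceeds the smallest expected MSE of an FIR filter by $O(\log n/n)$. The actual MSE exceeds the smallest actual MSE by more than $\epsilon+O(\log n/n)$ with probability at most $\exp(-\Theta(n^{1/3}))$. Later, Garber and Hazan [4] obtained logarithmic expected regret through blockwise gradient descent, and extended the guarantee to all time intervals. Their theorems concern different filters and contain no tail bound. We know of no proof of the full theorem other than the one in [1].

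Much of the work in that proof has a single cause. The filter minimizes an estimated loss over $\mathbb R^d$ and then projects the minimizer onto a ball. The analysis tracks the unprojected minimizer, whose norm at time $t$ can be of order $t$. It therefore needs a recursion for the minimizer, a bound on its residuals, separate estimates of the errors due to projection, and a tail lemma for polynomially growing random variables.

We track instead the minimum *value* of the estimated loss *over the ball*. Every step then costs at most a constant, and it costs $O(1/t)$ when the sample correlation matrix is well conditioned. None of the four ingredients just listed is needed. We also dispense with the quantization of the ball in [1], since the only martingale in our bound is affine in the competing filter.

We keep two ideas of [1]: the unbiased loss estimate, and the observation that the noise makes the smallest eigenvalue of the Gram matrix grow linearly, for which [1] credits an argument of Van Ryzin [5]. Telescoping the minimum of the cumulative loss is the standard way to analyze follow-the-leader schemes [6], [7], and our calculation is closest to the strong follow-the-regularized-leader lemma of McMahan [8]. What we add is that the *constrained* minimum is the right quantity to telescope here, although the filter does not in general use the constrained minimizer.

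Section II states the problem and the theorem. Section III splits the regret into two terms, and Section IV proves the theorem from two lemmas, whose proofs are in the Appendix. Section V draws two further consequences, and Section VI concludes. No result of [1] is assumed.

## II. Problem Formulation, Filter Description, and Main Result

### A. Problem Formulation

The signal $\{x_t\}_{t\ge1}$ is a deterministic sequence with $|x_t|\le B_X$. The noise variables $\{N_t\}_{t\ge1}$ are independent, with $EN_t=0$, $EN_t^2=\sigma^2>0$ and $|N_t|\le B_N$. They need not be identically distributed. We observe $Y_t=x_t+N_t$. With $B=B_X+B_N$, we have $|Y_t|\le B$ and $\sigma\le B$.

Fix the filter order $d$. Write $Y^t=(Y_1,\dots,Y_t)$ and $\mathbf Y_t=[Y_t,\dots,Y_{t-d+1}]^T$, and define $\mathbf x_t$ likewise. Entries with a nonpositive index are zero. The standard basis of $\mathbb R^d$ is $\mathbf e_1,\dots,\mathbf e_d$, and $\mathbf c=\sigma^2\mathbf e_1$. We use $\|\cdot\|$ for the Euclidean and operator norms, and $\succeq$ for the positive semidefinite order. The FIR filter with coefficients $\mathbf u\in\mathbb R^d$ has loss

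$$\Lambda_t(\mathbf u)=(x_t-\mathbf u^T\mathbf Y_t)^2$$

at time $t$.

### B. Description of the Filter

For $t\ge0$, let $K_t=\sum_{i=1}^t\mathbf Y_i\mathbf Y_i^T$ and

$$\mathbf w_t=(I+K_t)^{-1}\sum_{i=1}^t(Y_i\mathbf Y_i-\mathbf c).\tag{1}$$

Let $\widehat{\mathbf w}_t$ be the Euclidean projection of $\mathbf w_t$ onto

$$\mathcal U=\{\mathbf u:\|\mathbf u\|\le R\},\qquad R=\max\{2\sqrt d\,B_XB/\sigma^2,\ 4\}.$$

The filter of [1] estimates $x_t$ by $\widehat{\mathbf w}_{t-1}^T\mathbf Y_t$. Its cumulative regret against $\mathbf u$ is

$$D_n(\mathbf u)=\sum_{t=1}^n\{\Lambda_t(\widehat{\mathbf w}_{t-1})-\Lambda_t(\mathbf u)\},$$

so $D_n(\mathbf u)/n$ is the MSE of the filter minus the MSE of $\mathbf u$.

### C. Main Result

The bounds involve the constants

$$G=3dRB^2,\qquad \gamma=\frac{\sigma^4}{128\,d^2B^4},\qquad \kappa=\frac{2d^2}{1-e^{-\gamma}},$$

and the sequence

$$\rho_n=R^2+\frac{G^2}{4}+\frac{G^2}{2\sigma^2}\log\Big(1+\frac{\sigma^2n}{2}\Big)=\Theta(\log n).$$

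*Theorem 1:* The following hold for every signal bounded by $B_X$ and every $n\ge1$.

(a) The regret of the expected MSE satisfies

$$\max_{\mathbf u\in\mathbb R^d}\frac1nE D_n(\mathbf u)\le\frac{\rho_n+2GR\kappa}{n}.$$

(b) For every $\epsilon>0$, the regret of the actual MSE satisfies

$$P\Big(\max_{\mathbf u\in\mathbb R^d}\frac1nD_n(\mathbf u)>\epsilon+\frac{\rho_n}{n}\Big)\le\kappa\exp\Big(-\gamma n\min\Big\{1,\frac{\epsilon}{4GR}\Big\}\Big)+2d\exp\Big(-\frac{n\epsilon^2}{32\,dG^2R^2}\Big).$$

*Remark:* Part (a) is [1, Theorem 1(a)] with explicit constants. For fixed $\epsilon$, the bound in Part (b) is $\exp(-\Theta(n))$, which implies the bound $\exp(-\Theta(n^{1/3}))$ of [1, Theorem 1(b)]. Its prefactors are polynomial in $d$, whereas the prefactor in [1] is exponential in $d$.

## III. Decomposition of the Regret

We first identify the loss that (1) minimizes.

*Definition 1:* Let $\boldsymbol\xi_t=N_t\mathbf Y_t-\mathbf c$ and $f_t(\mathbf u)=\Lambda_t(\mathbf u)-2\mathbf u^T\boldsymbol\xi_t$.

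Expanding the square gives

$$f_t(\mathbf u)=(\mathbf u^T\mathbf Y_t)^2-2\mathbf u^T(Y_t\mathbf Y_t-\mathbf c)+x_t^2,$$

which is the estimated loss of [1] up to a term free of $\mathbf u$. By (1), the quadratic $F_t(\mathbf u)=\|\mathbf u\|^2+\sum_{i=1}^tf_i(\mathbf u)$ has zero gradient at $\mathbf w_t$. Hence

$$F_t(\mathbf u)=F_t(\mathbf w_t)+(\mathbf u-\mathbf w_t)^T(I+K_t)(\mathbf u-\mathbf w_t).\tag{2}$$

Definition 1 also splits the regret as

$$D_n(\mathbf u)=\sum_{t=1}^n\{f_t(\widehat{\mathbf w}_{t-1})-f_t(\mathbf u)\}+M_n(\mathbf u),\qquad M_n(\mathbf u)=2\sum_{t=1}^n\boldsymbol\xi_t^T(\widehat{\mathbf w}_{t-1}-\mathbf u).\tag{3}$$

The coordinates of $\boldsymbol\xi_t$ are $N_tx_t+N_t^2-\sigma^2$ and $N_tY_{t-j}$ for $1\le j<d$. Each has mean zero given $Y^{t-1}$, and $\widehat{\mathbf w}_{t-1}$ is a function of $Y^{t-1}$. Thus $M_n(\mathbf u)$ is a zero mean martingale for each deterministic $\mathbf u\in\mathbb R^d$.

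Finally, for all $\mathbf u\in\mathcal U$,

$$\|\nabla f_t(\mathbf u)\|,\ \|\nabla\Lambda_t(\mathbf u)\|,\ 2\|\boldsymbol\xi_t\|\le G\qquad\text{and}\qquad\Lambda_t(\mathbf u)\le GR.\tag{4}$$

Indeed, since $\|\mathbf Y_t\|\le\sqrt dB$, the three norms are at most $2dB^2(R+2)$ and the loss is at most $dB^2(R+1)^2$. Then (4) follows from $R\ge4$.

## IV. Analysis

We use two standard inequalities, each valid for all $a>0$.

- *Azuma's inequality* [9]. If $M$ is a sum of $n$ martingale differences, each at most $b$ in absolute value, then $P(M\ge a)\le\exp(-a^2/(2nb^2))$.
- *McDiarmid's inequality* [10]. If $h$ is a function of $t$ independent variables, and changing any one of them changes $h$ by at most $b$, then $P(|h-Eh|\ge a)\le2\exp(-2a^2/(tb^2))$.

Call a time $t\ge0$ *good* if $K_t\succeq(\sigma^2t/2)I$, and *bad* otherwise. Time $0$ is good. Let $Z$ be the number of bad times. The first lemma charges a constant for each bad time, and the second shows that bad times are rare.

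*Lemma 1:* For every noise realization, every $n\ge1$ and every $\mathbf u\in\mathcal U$,

$$D_n(\mathbf u)\le\rho_n+2GRZ+M_n(\mathbf u).$$

*Proof:* Telescope $\min_{\mathcal U}F_t$, as done in Appendix A. ∎

*Lemma 2:* For every $t\ge0$, $P(t\text{ is bad})\le2d^2e^{-\gamma t}$.

*Proof:* Apply McDiarmid's inequality to the entries of $K_t$, as done in Appendix B. ∎

Summing Lemma 2 over $t$ gives, for every real $s\ge0$,

$$EZ\le\kappa,\qquad P(\text{some }t\ge s\text{ is bad})\le\kappa e^{-\gamma s}.\tag{5}$$

*Proof of Theorem 1(a):* If $n<2d$, then (4) gives $D_n(\mathbf u)\le nGR\le2GR\kappa$ for every $\mathbf u\in\mathbb R^d$. So let $n\ge2d$, and let $\bar{\mathbf u}$ minimize the nonnegative quadratic $J(\mathbf u)=E\sum_{t=1}^n\Lambda_t(\mathbf u)$. Equivalently, $\bar{\mathbf u}$ maximizes $ED_n(\mathbf u)$.

For $t\ge d$ we have $E\Lambda_t(\mathbf u)\ge\operatorname{Var}(\mathbf u^T\mathbf Y_t)=\sigma^2\|\mathbf u\|^2$. Therefore

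$$\frac{n\sigma^2}{2}\|\bar{\mathbf u}\|^2\le J(\bar{\mathbf u})\le J(\mathbf e_1)=n\sigma^2,$$

so $\bar{\mathbf u}\in\mathcal U$. Now take expectations in Lemma 1, using $EM_n(\bar{\mathbf u})=0$ and $EZ\le\kappa$. ∎

*Proof of Theorem 1(b):* Put $s=n\min\{1,\epsilon/(4GR)\}$. By (5), outside an event of probability at most $\kappa e^{-\gamma s}$, all times $t\ge s$ are good. In that case $Z\le s$, so $2GRZ\le n\epsilon/2$. Also, time $n$ is good, so the maximizer $\mathbf u^*=K_n^{-1}\sum_{t=1}^nx_t\mathbf Y_t$ of $D_n$ satisfies

$$\|\mathbf u^*\|\le\frac{2}{\sigma^2n}\cdot nB_X\sqrt dB\le R.$$

By Lemma 1, $D_n(\mathbf u^*)>n\epsilon+\rho_n$ then forces $M_n(\mathbf u^*)>n\epsilon/2$.

The function $M_n$ is affine, and $\mathcal U$ lies in the convex hull of the $2d$ points $\pm\sqrt dR\,\mathbf e_j$. Hence $M_n>n\epsilon/2$ at one of these points. At each of them $M_n$ is a martingale whose increments, by (4), are at most $2\sqrt dGR$ in absolute value. By Azuma's inequality and the union bound, this event has probability at most $2d\exp(-n\epsilon^2/(32dG^2R^2))$. ∎

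## V. Discussion

### A. Knowledge of the Signal and Noise Bounds

The radius $R$ depends on $B_X$ and $B_N$. In [1, Sec. VI-B], the need to know them is removed by appealing to the finite range of the hardware. Our proofs use only three properties of $\widehat{\mathbf w}_t$: it is a function of $Y^t$, it lies in $\mathcal U$, and it equals $\mathbf w_t$ whenever $\|\mathbf w_t\|\le1$. The projection of $\mathbf w_t$ onto the *unit* ball has all three. Theorem 1 therefore holds, with the same constants, for a filter that knows only $\sigma^2$.

### B. Expectation of the Actual Regret

In Theorem 1(a) the maximum is outside the expectation. Moon and Weissman [1, Sec. VI-C] left open whether the rate $\log n/n$ can be attained with the maximum inside, and outlined a more complex scheme with rate $(\log n)^2/n$. Their original filter already attains the faster rate.

*Corollary 1:* For every signal bounded by $B_X$ and every $n\ge1$,

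$$E\max_{\mathbf u\in\mathbb R^d}\frac1nD_n(\mathbf u)\le\frac{\rho_n+3GR\kappa+dG^2/\sigma^2}{n}.$$

*Proof:* The case $n<2d$ is handled as in Theorem 1(a). For $n\ge2d$, take $\bar{\mathbf u}\in\mathcal U$ from that proof, and put $\Delta=\max_{\mathbf u}D_n(\mathbf u)-D_n(\bar{\mathbf u})$. It suffices to show that $E\Delta\le dG^2/\sigma^2+GR\kappa$.

Let $\mathbf g=\sum_{t=1}^n\nabla\Lambda_t(\bar{\mathbf u})$, so that $E\mathbf g=\nabla J(\bar{\mathbf u})=0$. The summands have norm at most $G$, and two of them are independent when their indices differ by $d$ or more. Summing covariances gives $E\|\mathbf g\|^2\le2dnG^2$. If $n$ is good, then

$$\Delta=\max_{\mathbf h\in\mathbb R^d}\{-\mathbf g^T\mathbf h-\mathbf h^TK_n\mathbf h\}\le\frac{\|\mathbf g\|^2}{2\sigma^2n},$$

which contributes at most $dG^2/\sigma^2$ to $E\Delta$. If $n$ is bad, we use $\Delta\le\sum_{t=1}^n\Lambda_t(\bar{\mathbf u})\le nGR$. By Lemma 2, this contributes at most $2d^2GR\,ne^{-\gamma n}$, which is at most $GR\kappa$ because $ne^{-\gamma n}\le\sum_{t\ge0}e^{-\gamma t}$. ∎

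## VI. Concluding Remarks

Both guarantees for the universal FIR filter follow from Lemma 1, one by taking expectations and the other by Azuma's inequality. The lemma also explains the improved exponent. In [1], a bad time $t$ is charged an amount of order $t^2$, so the first $n^{1/3}$ times could already account for linear regret. With a constant charge, order $n$ bad times are needed. We have not tried to optimize the dependence of the constants on $d$.

## Appendix

### A. Proof of Lemma 1

*Proof:* We first check that the projection is inactive at good times. Since $Y_i=\mathbf Y_i^T\mathbf e_1$, equation (1) reads

$$\mathbf w_t=(I+K_t)^{-1}(K_t-\sigma^2tI)\,\mathbf e_1.$$

The matrix acting on $\mathbf e_1$ is symmetric, with eigenvalues $(\lambda-\sigma^2t)/(1+\lambda)$ as $\lambda$ ranges over the eigenvalues of $K_t$. These lie in $[-1,1]$ when $\lambda\ge\sigma^2t/2$. So if $t$ is good, then $\|\mathbf w_t\|\le1$ and $\widehat{\mathbf w}_t=\mathbf w_t$.

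Let $m_t=\min_{\mathcal U}F_t$. Fix $t\ge0$, let $\mathbf v\in\mathcal U$ attain $m_{t+1}$, and put $r=\|\mathbf v-\widehat{\mathbf w}_t\|\le2R$. Since $m_{t+1}=F_t(\mathbf v)+f_{t+1}(\mathbf v)$, and $f_{t+1}$ is $G$-Lipschitz on $\mathcal U$ by (4),

$$f_{t+1}(\widehat{\mathbf w}_t)-(m_{t+1}-m_t)\le Gr-\{F_t(\mathbf v)-m_t\}.\tag{6}$$

The term in braces is nonnegative, so the right side is always at most $2GR$. If $t$ is good, then $m_t=F_t(\mathbf w_t)$ and $r=\|\mathbf v-\mathbf w_t\|$. By (2), the right side is then at most

$$Gr-\Big(1+\frac{\sigma^2t}{2}\Big)r^2\le\frac{G^2}{4+2\sigma^2t}.$$

Sum (6) over $0\le t<n$. Since $m_0=0$ and $m_n\le R^2+\sum_{t=1}^nf_t(\mathbf u)$ for $\mathbf u\in\mathcal U$, we get

$$\sum_{t=1}^n\{f_t(\widehat{\mathbf w}_{t-1})-f_t(\mathbf u)\}\le R^2+\frac{G^2}{4}+\int_0^n\frac{G^2\,d\tau}{4+2\sigma^2\tau}+2GRZ=\rho_n+2GRZ.$$

Substituting this into (3) proves the lemma. ∎

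### B. Proof of Lemma 2

*Proof:* For $t<4d$ we have $\gamma t<1/32$, and the claimed bound exceeds $1$. For $t\ge4d$, independence of the noise gives

$$EK_t=\sum_{i=1}^t\mathbf x_i\mathbf x_i^T+\sigma^2\operatorname{diag}(t,t-1,\dots,t-d+1)\succeq\frac{3\sigma^2t}{4}I.$$

If $t$ is bad, then $\|K_t-EK_t\|>\sigma^2t/4$, so some entry of $K_t-EK_t$ exceeds $\sigma^2t/(4d)$ in absolute value.

Each entry of $K_t$ has the form $\sum_{i=1}^tY_{i-j}Y_{i-k}$ with $0\le j,k<d$. Each of the independent variables $Y_1,\dots,Y_t\in[-B,B]$ occurs in at most two summands, so changing it moves the entry by at most $4B^2$. McDiarmid's inequality and a union bound over the $d^2$ entries give

$$P(t\text{ is bad})\le2d^2\exp\Big(-\frac{2(\sigma^2t/(4d))^2}{t\,(4B^2)^2}\Big)=2d^2e^{-\gamma t}.\qquad∎$$
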